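# Exact Classification through Instability in Decentralized Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized strategies that penalize disagreement between the smoothed labels $\tanh(ch^\top w)$ of neighboring agents are stable for small step-sizes, provided every agent occasionally sees a label. We ask whether agents that never see a label can become unstable, and what their classifiers do then. For conditionally independent features, we show that instability makes exact learning possible. With step-size $\mu$ and regularization strength $\eta$, there is an explicit, asymptotically sharp threshold on $\mu\eta c^2$ for the graph Laplacian regularizer and on $\mu\eta c^3$ for the label Lasso. Below it, the excess probability of error has a positive floor. Above it, with positive probability, all label-free weights grow like $i^{1/3}$ and the excess error decays with exponent $1/3$, although the step-size is constant. For Gaussian features above a second threshold, an agent learns exactly with probability one if and only if it belongs to no cohesive set of label-free agents.**

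***Index Terms*—Label-free agents, constant step-size, noise-induced instability, cohesive sets.**

## I. Introduction

Constant step-sizes allow a network to keep adapting to streaming data. The usual price is a steady-state error, which is reduced by lowering the step-size [1], [2]. When agents observe different attributes, their parameters cannot be compared, and cooperation must act on their predictions [3]. The strategy of Issa, Nassif, Rizk, and Sayed [4] does so through the local problems

$$\min_{w_k}\ J_k(w_k)+\eta\sum_{\ell}a_{k\ell}\,\mathbb E f\big(\tanh(ch_k^\top w_k)-\tanh(ch_\ell^\top w_\ell)\big),\tag{1}$$

where $J_k$ is a logistic risk with a ridge term and $f$ is an absolute value or a square.

The stability theorem in [4] requires every agent to receive labels with positive probability, yet most agents in two of its experiments receive none. Such a *label-free* agent skips the gradient of $J_k$, ridge term included. Its weights are then restrained only by a term that saturates. We ask whether these weights can escape to infinity, and whether this harms the classifier, which depends only on their direction.

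Diverging weights have been studied for single learners. With noiseless labels, one-third power laws hold for the perceptron [5] and for softmax models [6], [7]. In the high-dimensional limit, the norm of a sigmoidal unit diverges at large learning rates [8]. For scale-invariant losses, norm growth acts as a decaying step-size [9]. We build on these ideas. We also use the observation from co-training that a conditionally independent view supplies noisy labels [10], the kernel expansions of smoothed maximum-score estimation [11], and the cohesive sets of network games [12].

This work determines when the label-free agents of a network escape and reach their best linear classifiers, and which of them do so almost surely. Sec. II describes the recursion. Sec. III states and proves the results, Sec. IV gives examples, and Sec. V concludes.

## II. Decentralized learning with label-free agents

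Consider a finite connected graph with weights $a_{k\ell}=a_{\ell k}\ge0$, $a_{kk}=0$, and degrees $d_k=\sum_\ell a_{k\ell}$. At each iteration, agent $k$ receives features $h_k\in\mathbb R^{M_k}$ with label $\gamma_k=\pm1$. It sees the label when a Bernoulli variable $\epsilon_k$ of mean $q_k$ equals one. The sets $\mathcal S=\{k:q_k>0\}$ of labeled agents and $\mathcal U=\{k:q_k=0\}$ of label-free agents are both nonempty.

Put $x_k=\gamma_kh_k$, and let $w_k^o$ minimize $J_k(w)=\mathbb E\ln(1+e^{-x_k^\top w})+\frac\rho2\|w\|^2$, where $\rho>0$. Let $\phi=\tanh$ and $f(t)=|t|^p/p$ with $p\in\{1,2\}$, so that $f'=\operatorname{sign}$ when $p=1$. With a superscript $+$ marking the next iterate, Algorithm 1 of [4] is

$$\psi_k=w_k+\mu\epsilon_k\Big(\frac{x_k}{1+e^{x_k^\top w_k}}-\rho w_k\Big),\tag{2}$$

$$w_k^+=\psi_k+\mu\eta c\,h_k\,\phi'(ch_k^\top\psi_k)\sum_\ell a_{k\ell}f'\big(\phi(ch_\ell^\top\psi_\ell)-\phi(ch_k^\top\psi_k)\big).\tag{3}$$

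The initial weights are arbitrary deterministic vectors, nonzero on $\mathcal U$.

For $k\in\mathcal U$, set $W_k=cw_k$, $R_k=\|W_k\|$, $\theta_k=W_k/R_k$, and $\kappa=\mu\eta c^2$. We drop the index $k$ when it is clear. Since $f'$ is odd, (3) becomes

$$W^+=W+\Delta,\qquad \Delta=\kappa\,x\,\phi'(z)\,G(\phi(z)),\qquad z=x^\top W,\tag{4}$$

where

$$G(u)=\sum_\ell a_{k\ell}f'(y_\ell-u),\qquad y_\ell=\gamma_k\gamma_\ell\,\phi(cx_\ell^\top\psi_\ell).$$

Note that $|G|\le2d_k$ on $[-1,1]$. Let $\mathbb E_i$ denote expectation given the iterates up to time $i$. The neighbors enter the analysis through three coefficients:

$$F=\tfrac12\,\mathbb E_i\!\int_{-1}^1\!G\,du,\quad A=-\mathbb E_i\!\int_{-1}^1\!\operatorname{artanh}(u)\,G\,du,\quad B=\mathbb E_i\!\int_{-1}^1\!(1-u^2)G^2du.$$

We will see that $F$ rotates $W$, that $A$ pulls it inward, and that $B$ pushes it outward. For both regularizers, $F=\sum_\ell a_{k\ell}\mathbb E_iy_\ell$.

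**Label Lasso regularization ($p=1$):** Here $A=2\sum_\ell a_{k\ell}\mathbb E_iH(y_\ell)$, where $H(y)=\int_{|y|}^1\operatorname{artanh}(u)\,du$ is the binary entropy of $(1+y)/2$. The inward pull therefore comes only from hesitant neighbors.

**Graph Laplacian regularization ($p=2$):** Here $A=d_k$, whatever the neighbors predict.

The closest analysis of a similar recursion is [7], and our setting departs from it in three respects. First, labels in [7] are noiseless and the mean gradient drives the norm upward. Here the classes overlap and $A\ge0$, so escape is caused by gradient noise and has a threshold. Second, [7] studies the infinite-dimensional limit with Gaussian inputs, whereas we study sample paths in fixed dimension and allow non-Gaussian features. Third, the targets in (4) come from other learners, whose mistakes can reinforce each other.

## III. Instability and convergence analysis

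### A. Main results

**Assumption 1** *The data are i.i.d. over time. The label vector $(\gamma_k)_k$, the vectors $x_k$, and the variables $\epsilon_k$ are mutually independent. Each $x_k$ has a strictly positive density $g_k$ in the Schwartz class. Moreover, $M_k\ge2$ on $\mathcal U$ and $\mathbb Ex_k\ne0$ on $\mathcal S$.*

The labels of different agents may have any joint law. Assumption 1 gives $w_k^o\neq0$ on $\mathcal S$, and keeps the label-free weights nonzero almost surely.

The classifier $\operatorname{sign}(h_k^\top w)$ errs with probability $(1-m_k(w))/2$, where $m_k(w)=\mathbb E\operatorname{sign}(x_k^\top w)$. The function $m_k$ is odd, homogeneous of degree zero, and smooth away from the origin. For a unit vector $\theta$, we have $\nabla m_k(\theta)=2\int_{\theta^\perp}x\,g_k$, and we define

$$\omega_k(\theta)=\int_{\theta^\perp}g_k,\qquad \tau_k(\theta)=\frac1{\omega_k(\theta)}\int_{\theta^\perp}\|x\|^2g_k .$$

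For $\ell\in\mathcal S$, fix $\theta_\ell=\theta_\ell^\star=w_\ell^o/\|w_\ell^o\|$. Given directions $\Theta=(\theta_\ell)_{\ell\in\mathcal U}$, the vote received by agent $k$ is

$$v_k(\Theta)=\sum_\ell a_{k\ell}\gamma_k\gamma_\ell\operatorname{sign}(x_\ell^\top\theta_\ell).$$

**Assumption 2** *For each $k\in\mathcal U$, the function $m_k$ has a unique maximizer $\theta_k^\star$ on the unit sphere, with nondegenerate Hessian, and $\mathbb Ev_k(\Theta^\star)>0$.*

Let $V_k=m_k(\theta_k^\star)-m_k(\theta_k)$. This is twice the excess error over the best classifier of the form $\operatorname{sign}(h_k^\top w)$. Define

$$\bar A_k=\begin{cases}\dfrac{\pi^2}3\displaystyle\sum_{\ell\in\mathcal S}a_{k\ell}\frac{\omega_\ell(\theta_\ell^\star)}{\|w_\ell^o\|},&p=1,\\ d_k,&p=2,\end{cases}\qquad \bar B_k(\Theta)=\frac43\,\mathbb Ev_k(\Theta)^2+\frac{4(p-1)}{15}d_k^2,$$

and the thresholds

$$\lambda^\star=\max_{k\in\mathcal U}\frac{2\bar A_k}{\tau_k(\theta_k^\star)\bar B_k(\Theta^\star)},\qquad \bar\lambda=\max_{k\in\mathcal U}\max_\Theta\frac{2\bar A_k}{\tau_k(\theta_k)\bar B_k(\Theta)}.\tag{5}$$

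Both are positive because the graph is connected. Both are finite because, given the labels, $v_k$ is a weighted sum of independent nondegenerate signs. The design parameters enter through

$$\lambda=\mu\eta c^{4-p}=\kappa c^{2-p},\qquad \nu=\max\{\mu c^{2-p},\ \eta c,\ 1/c\}.\tag{6}$$

A small $\nu$ means a small step-size, weak coupling, and a steep slope. It is compatible with every value of $\lambda$.

We say that agent $k$ *learns exactly* on a sample path if

$$\|w_{k,i}\|\asymp i^{1/3},\qquad V_{k,i}=O(i^{-1/3+\varepsilon})\ \text{ for all }\varepsilon>0,\qquad \limsup_{i\to\infty}i^{1/3}V_{k,i}>0.\tag{7}$$

The last condition says that the exponent $1/3$ cannot be improved.

**Theorem 1** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$ there is $\nu_0>0$ such that the following holds whenever $\nu\le\nu_0$.*

*(a) If $\lambda\le(1-\delta)\lambda^\star$, there is a constant $e_0>0$ such that, almost surely,*

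$$\liminf_{n\to\infty}\frac1n\sum_{i<n}\sum_{k\in\mathcal U}V_{k,i}\ge e_0 .$$

*(b) If $\lambda\ge(1+\delta)\lambda^\star$, then with positive probability all label-free agents learn exactly. This probability tends to one if their initial directions lie in a fixed small neighborhood of $\Theta^\star$ and their common initial norm tends to infinity.*

To describe what happens almost surely, define the influence of $\ell$ on $k$ by

$$I_{k\ell}=a_{k\ell}\,\mathbb E[\gamma_k\gamma_\ell]\,m_\ell(\theta_\ell^\star).$$

Call a nonempty set $\mathcal T\subseteq\mathcal U$ *cohesive* if $\sum_{\ell\in\mathcal T}I_{k\ell}>\sum_{\ell\notin\mathcal T}I_{k\ell}$ for every $k\in\mathcal T$. Let $\mathcal C$ be the union of all cohesive sets.

**Assumption 3** *Each $x_k$ is Gaussian with mean $\bar x_k\ne0$ and covariance $\Sigma_k>0$, and $\mathbb E\gamma_k\gamma_\ell\ge0$ on every edge. There are no ties: $\sum_{\ell\in\mathcal T}I_{k\ell}\ne\sum_{\ell\notin\mathcal T}I_{k\ell}$ for all $k\in\mathcal U$ and $\mathcal T\subseteq\mathcal U$.*

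In this case $m_k(w)=2\Phi(\bar x_k^\top w/\sqrt{w^\top\Sigma_kw})-1$, where $\Phi$ is the normal distribution function. Its only critical directions are $\pm\Sigma_k^{-1}\bar x_k$, and both are nondegenerate. For $\ell\in\mathcal S$, Jensen's inequality and $J_\ell(w_\ell^o)<\ln2$ give $\bar x_\ell^\top w_\ell^o>0$. Hence $I_{k\ell}\ge0$, and Assumption 2 holds.

**Theorem 2** *Under Assumptions 1 and 3, for every $\delta>0$ there is $\nu_0>0$ such that the following holds whenever $\nu\le\nu_0$ and $\lambda\ge(1+\delta)\bar\lambda$.*

*(a) Almost surely, $\|w_{k,i}\|\asymp i^{1/3}$ for every $k\in\mathcal U$, and every agent in $\mathcal U\setminus\mathcal C$ learns exactly.*

*(b) Let the signs $\sigma_k=\pm1$ equal $+1$ on $\mathcal S$ and satisfy $\sigma_k\sum_\ell I_{k\ell}\sigma_\ell>0$ on $\mathcal U$. Then, with positive probability, $\theta_{k,i}\to\sigma_k\theta_k^\star$ for all $k\in\mathcal U$. One such pattern equals $-1$ exactly on $\mathcal C$.*

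*In particular, a label-free agent learns exactly with probability one if and only if it belongs to no cohesive set.*

### B. Auxiliary results

Throughout, $\nu$ is small. Positive constants $\alpha,\beta,C$ do **not** depend on $(\mu,\eta,c)$. Constants $K$ and those in $O(\cdot)$ may depend on $(\mu,\eta,c)$, but not on the current state. The values of $\alpha,C,K$ may change between arguments.

The labeled agents keep fluctuating, so we first control their excursions. Fix $0<r\le\min\{1,\min_{\ell\in\mathcal S}\|w_\ell^o\|/4\}$. Let $b_i=1$ if $\|w_{\ell,i}-w_\ell^o\|>r$ for some $\ell\in\mathcal S$, and $b_i=0$ otherwise. Given $n_0\ge1$, put $t_i=n_0+i$.

**Lemma 1** *There is $C_r$ such that, for $\nu$ small in terms of $r$, the variables*

$$D_n=\max_{0\le j\le n}\sum_{j\le i<n}t_i^{-2/3}(b_i-C_r\mu)$$

*satisfy $D_n\to0$ almost surely and $\mathbb E\sup_nD_n\le Kn_0^{-1/6}$. Here $K$ depends on the initialization only through a bound on the labeled weights. Moreover,*

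$$\sum_{i<n}b_i\le C_r\mu n+t_n^{2/3}D_n.\tag{8}$$

*Proof.* Let $T=\|w_\ell-w_\ell^o\|^2$ for $\ell\in\mathcal S$. The cost $J_\ell$ is $\rho$-strongly convex, and step (3) has length at most $C\mu\nu\|x_\ell\|$. Therefore

$$\mathbb E_i(T^+-T)\le-\mu q_\ell\rho T+C\mu\nu,\qquad \mathbb E_i|T^+-T|^j\le C\mu^j(1+T)^j\quad(j\le4).$$

Expanding the fourth power gives $\mathbb E_i(T^+)^4\le(1-\mu q_\ell\rho)T^4+C\mu$, so $\mathbb ET^4$ stays bounded. For small $\nu$, the conditional mean increment of $(T-r^2/2)_+^2$ is at most

$$-\mu q_\ell\rho\,T(T-r^2/2)_++C\mu^2(1+T)^2.$$

This is at most $-\mu q_\ell\rho r^4/4$ when $T>r^2$, and at most $C\mu^2$ otherwise. Rescaling and summing over $\ell$, we obtain an adapted process $U_i\ge0$ with $\sup_i\mathbb EU_i^2\le K$ and

$$b_i-C_r\mu\le e_i-\mu,\qquad e_i=(U_i-U_{i+1})+(U_{i+1}-\mathbb E_iU_{i+1}).$$

Apply summation by parts to the first term of $e_i$, using $\sup_it_i^{-2/3}U_i\le(\sum_it_i^{-4/3}U_i^2)^{1/2}$. Apply Doob's inequality to the second. The result is

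$$\mathbb E\sup_{n\ge j}\Big|\sum_{j\le i<n}t_i^{-2/3}e_i\Big|\le Kt_j^{-1/6}.$$

This bounds $\mathbb E\sup_n D_n$ and shows that $\sum t_i^{-2/3}e_i$ converges almost surely. Since $\mu\sum t_i^{-2/3}=\infty$, we get $D_n\to0$. Summation by parts gives (8). ■

**Lemma 2** *For $k\in\mathcal U$,*

$$\mathbb E_i[(R^+)^3-R^3]=\tfrac32\kappa^2\omega(\theta)\Big[\tau(\theta)B-\frac{2c^{2-p}A}\lambda\Big]+O\Big(\frac1{1+R}\Big).\tag{9}$$

*The left side is at most $C\kappa$ if $\kappa\le\lambda^\star$. The martingale part $\mathcal M_n$ of $R_n^3$ is $o(n)$ almost surely, and*

$$\mathbb P\big(\exists n:|\mathcal M_n|>\varepsilon(1+R_0^3+n)\big)\le K\varepsilon^{-2}(1+R_0)^{-2}.\tag{10}$$

*Let $R\ge1$, $\varepsilon>0$, $s\in\{2,3,\dots\}$, and $Z=m(\theta^\star)\pm m(\theta)$. Then, with $\nabla m=\nabla m(\theta)$ and $K$ depending on $\varepsilon$ and $s$,*

$$\mathbb E_i(V^+)^s\le V^s-\frac{s\kappa FV^{s-1}\|\nabla m\|^2}{R^2}+\frac{\varepsilon V^s}{R^2}+\frac K{R^{s+2}},\tag{11}$$

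$$\mathbb E_iZ^+\ge Z\pm\frac{\kappa F\|\nabla m\|^2}{R^2}+\frac{\alpha\kappa^2B}{R^3}-\frac{\varepsilon Z}{R^2}-\frac K{R^4}.\tag{12}$$

*Proof.* For a polynomial $P$, the map $t\mapsto\int_{x^\top\theta=t}Pg$ is bounded and Lipschitz, uniformly in $\theta$. Hence, for measurable $\chi$ with $|\chi(z)|\le Ce^{-|z|}$,

$$\Big|\mathbb E[P(x)\chi(x^\top W)]-\frac1R\int_{\mathbb R}\chi\int_{\theta^\perp}Pg\Big|\le\frac C{R^2}.\tag{13}$$

Given the past, $G$ is independent of $x$. For $R\ge1$, we apply (13) to (4) and substitute $u=\phi(z)$. Up to errors $O(R^{-2})$,

$$\mathbb E_i\Delta=\frac{\kappa F\nabla m}R,\qquad \mathbb E_iW^\top\Delta=-\frac{\kappa\omega A}R,\qquad \mathbb E_i\|\Delta\|^2=\frac{\kappa^2\omega\tau B}R.\tag{14}$$

Likewise, $\mathbb E_i\|\Delta\|^j+\mathbb E_i|W^\top\Delta|^j=O(1/R)$ for each integer $j\ge1$.

*The norm.* With $Q=2W^\top\Delta+\|\Delta\|^2$, we have

$$|(R^+)^3-R^3-\tfrac32RQ|\le CQ^2/R.$$

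For $R<1$, we use instead $|(R^+)^3-R^3|\le C(\|\Delta\|+\|\Delta\|^3)$. This proves (9). It also proves the bound $C\kappa$, since $|Q|\le C\kappa(1+\|x\|^2)e^{-|z|}$ when $\kappa\le\lambda^\star$.

The same estimates show that the increment of $R^3$ has conditional second moment $O(1+R)$. By (9), $\mathbb ER_n^3\le R_0^3+Kn$. So, with $a_n=1+R_0^3+n$,

$$\sum_n a_n^{-2}\,\mathbb E(\mathcal M_n-\mathcal M_{n-1})^2\le K\sum_na_n^{-5/3}\le K(1+R_0)^{-2}.$$

By the Hájek–Rényi–Chow inequality [13], the probability in (10) is at most $\varepsilon^{-2}$ times the first sum. Finiteness of that sum also gives $\mathcal M_n=o(a_n)$.

*The direction.* Since $Z$ is smooth and nonnegative on the sphere, $\|\nabla m\|^2\le CZ$. Taylor's formula and homogeneity give

$$\Big|Z^+-Z-\frac{\nabla Z(\theta)^\top\Delta}R-\frac{\Delta^\top\nabla^2Z(\theta)\Delta}{2R^2}\Big|\le\frac{C\|\Delta\|^3}{R^3},\tag{15}$$

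and the analogous first-order bound. Both remain true for $\|\Delta\|\ge R/2$, because $Z$ is bounded.

Taking $Z=V$, we obtain

$$\mathbb E_i(V^+-V)=-\frac{\kappa F\|\nabla m\|^2}{R^2}+O(R^{-3}),\qquad \mathbb E_i|V^+-V|^j=O\Big(\frac{V^{j/2}}{R^{j+1}}+\frac1{R^{2j+1}}\Big).$$

In the binomial expansion of $(V^+)^s$, each error term is therefore $O(R^{-2}V^{s-a}R^{-a})$ for some $1\le a\le s$. Young's inequality gives (11).

At the unique zero of $Z$ on the sphere, $\nabla^2Z(\theta)$ annihilates $\theta$ and is positive definite on $\theta^\perp$. By continuity and compactness, for all $\theta$,

$$\Delta^\top\nabla^2Z(\theta)\Delta\ge(\alpha-CZ)\|\Delta\|^2-C(\theta^\top\Delta)^2.$$

Insert this and (14) into (15), and note that $\mathbb E_i(\theta^\top\Delta)^2=O(R^{-3})$. The errors are $O(\sqrt Z R^{-3}+R^{-4})$, so Young's inequality gives (12). ■

**Lemma 3** *Given $\varepsilon>0$, the following holds for $r$ and $\nu$ small enough and some $L=L(c)$. If $b_i=0$ and $\min_{\ell\in\mathcal U}R_\ell\ge L$, then for all $k\in\mathcal U$,*

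$$|F_k-\mathbb Ev_k(\Theta)|+|B_k-\bar B_k(\Theta)|+|c^{2-p}A_k-\bar A_k|\le\varepsilon.$$

*Proof.* Each $y_\ell$ is close in $L^1$ to $\gamma_k\gamma_\ell\operatorname{sign}(x_\ell^\top\theta_\ell)$. For $\ell\in\mathcal U$, the distance is at most $C/R_\ell$ by (13). For $\ell\in\mathcal S$, it tends to zero with $r$ and $\nu$ by dominated convergence, because

$$|x_\ell^\top(\psi_\ell-w_\ell)|\le C\mu(1+\|x_\ell\|^2).\tag{16}$$

The map $y\mapsto G$ is Lipschitz into $L^1(-1,1)$, and at the limiting signs $G(u)=v_k-(p-1)d_ku$. This gives the claims for $F$ and $B$. The claim for $A$ is immediate when $p=2$.

Let $p=1$ and put $\Lambda(z)=H(\phi(z))=\int_{|z|}^\infty t\operatorname{sech}^2t\,dt$. Then

$$\int_{\mathbb R}\Lambda=2\int_0^\infty t^2\operatorname{sech}^2t\,dt=\frac{\pi^2}6.$$

By (13), label-free neighbors contribute at most $Cc/L$ to $cA$. For a labeled neighbor, $\|w_\ell\|$ is bounded below. Summing over spherical shells then shows that $\mathbb P(|x_\ell^\top w_\ell-t|\le u(1+\|x_\ell\|^2))\le Cu$ for all $t$ and all $u>0$. Together with (16), this yields

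$$c\,\mathbb E_i|\Lambda(cx_\ell^\top\psi_\ell)-\Lambda(cx_\ell^\top w_\ell)|\le Cc\mu\int|\Lambda'|\le C\nu.$$

Finally, (13) shows that $c\,\mathbb E_i\Lambda(cx_\ell^\top w_\ell)$ is within $C(r+1/c)$ of $\frac{\pi^2}6\omega_\ell(\theta_\ell^\star)/\|w_\ell^o\|$. ■

**Lemma 4** *For each $L$ there is $\varepsilon_L>0$, depending on $(\mu,\eta,c)$, such that (a) and (b) hold.*

*(a) If $b_i=0$ and $R_k\le L$, then $V_k+\mathbb E_iV_k^+\ge\varepsilon_L$.*

*(b) From any state with $b_i=0$, with probability at least $\varepsilon_L$, the state $|\mathcal U|$ steps later has all $R_k\ge L$ and has $\|w_\ell-w_\ell^o\|\le\|w_\ell^o\|/2$ on $\mathcal S$.*

*(c) Choose targets $W_k^\dagger$ with $\|W_k^\dagger\|\ge8R_{k,0}$. With positive probability, $(W_k)_{k\in\mathcal U}$ enters any given neighborhood of these targets while no labeled norm has grown by more than one.*

*Proof.* Suppose $\|w_\ell-w_\ell^o\|\le\|w_\ell^o\|/2$ on $\mathcal S$. Fix $k\in\mathcal U$ and a large number $X$. Consider the event that

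- every $\ell\ne k$ has $\|x_\ell\|\le3$ and $\gamma_k\gamma_\ell x_\ell^\top w_\ell/\|w_\ell\|\in[1,2]$;
- $x_k^\top\theta_k\in[-2,-1]$ and $\|x_k\|\ge X$.

Since $M_k\ge2$, its probability is bounded below uniformly in the state. On this event, $y_\ell\ge\phi(R_\ell)$ for label-free neighbors and $y_\ell\ge1/2$ for labeled ones. The labeled weights move by at most $C\mu$. Also $\Delta_k=\zeta x_k$, where

$$\zeta\ge\tfrac12\kappa\,\phi'(2R_k)\Big(d_k\phi(R_k)+\sum_\ell a_{k\ell}y_\ell\Big).$$

(a) For $R_k\le L$, the ratio $\zeta/R_k$ is bounded below. For large $X$, the angle between $\theta_k$ and $\theta_k^+$ then exceeds $\pi/3$. One of the two is thus at angle at least $\pi/6$ from $\theta_k^\star$.

(b) Order $\mathcal U$ so that each agent has a labeled or earlier neighbor, and impose the above event for each agent in turn. Since $Q\ge-K$, no $R_\ell^2$ falls by more than $K$ per step. Put $L_1^2=L^2+1+K|\mathcal U|$. If $R_k<L_1$ at its turn, some neighbor has $y_\ell\ge1/2$. Then $\zeta$ is bounded below, and a large $X$ gives $R_k^+\ge L_1$.

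(c) Let all features except $x_k$ tend to zero. In the limit, the other label-free weights are unchanged, the labeled norms do not grow, and all $y_\ell$ vanish. For $x_k=zW/R^2+x_\perp$ with $z\ne0$ and $x_\perp\perp W$,

$$W^+=W-\kappa d_k\phi'(z)f'(\phi(z))\,x_k.$$

Choosing $z$ small and then $x_\perp$ suitably, we approximate any move $W\mapsto W+u$ with $u\perp W$, with positive probability. Such a move rotates $W$ by any chosen angle $\vartheta<\pi/2$ and divides its norm by $\cos\vartheta$.

Let $\vartheta_0$ be the angle to the target. Three rotations by $(\vartheta_0-\vartheta)/3$ and one by $\vartheta$, in a common plane, reach the target direction. The final norm is continuous in $\vartheta$, is at most $8R$ at $\vartheta=0$, and diverges as $\vartheta\to\pi/2$. So it equals the target norm for some $\vartheta$. We treat the agents one at a time. ■

The last lemma converts growth of the norm into convergence of the direction. Fix $k\in\mathcal U$ and $\beta>0$. Fix $v_0>0$ so small that $\|\nabla m\|^2\ge\alpha V$ on $\{V\le v_0\}$. Call time $i$ *admissible* if

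$$\beta\kappa^2t_i\le R_i^3\le\kappa^2t_i/\beta,\qquad D_{i+1}\le\varepsilon_0,\qquad F\ge\beta\ \text{ whenever }b_i=0.\tag{17}$$

This property is known at time $i$.

**Lemma 5** *For $\nu$ small in terms of $\beta,v_0,r$, there is $\varepsilon_0>0$, depending on $\kappa$, with the following properties.*

*(a) Let $j$ be a stopping time with $V_j\le v_0/2$ and $t_j\ge t$. The probability that $V_n>v_0$ for some $n>j$, with all of $[j,n)$ admissible, tends to zero uniformly as $t\to\infty$.*

*(b) Almost surely, if all large times are admissible and have $V\le v_0$, then (7) holds.*

*(c) Suppose $\pm\theta^\star$ are the only critical points of $m$ on the sphere. Almost surely, if all large times are admissible, then (7) holds.*

*Proof.* Put $\xi_i=\kappa^{-1/3}t_i^{-2/3}$. At admissible times, $\kappa/R^2$ is comparable to $\xi_i$, with constants depending only on $\beta$. Also $|F|\le d_k$ always. So (11), with $\varepsilon$ small, gives at admissible times with $V\le v_0$ and $t_i$ large

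$$\mathbb E_i(V^+)^s\le V^se^{-s\xi_i(2\alpha-C_1b_i)}+Kt_i^{-(s+2)/3},$$

where $\alpha$ and $C_1$ do not depend on $s$ or $r$. Take $\nu$ so small that $C_1C_r\mu\le\alpha$ and $C_r\mu<1/2$.

Let $\Gamma_i=\exp(C_1\kappa^{-1/3}D_i)\ge1$, and choose $\varepsilon_0$ so that $\Gamma_{i+1}\le3/2$ at admissible times. By the definition of $D$,

$$\Gamma_{i+1}\ge\Gamma_i\,e^{\xi_i(C_1b_i-\alpha)}.\tag{18}$$

Since $\Gamma_{i+1}$ is known at time $i$, the process $Y_i=(V_i/\Gamma_i)^s$ satisfies

$$\mathbb E_iY_{i+1}\le e^{-s\alpha\xi_i}Y_i+Kt_i^{-(s+2)/3}.\tag{19}$$

(a) Stop at the first time after $j$ that is inadmissible or has $V>v_0$. The maximal inequality for nonnegative supermartingales bounds the probability in question by

$$\frac{(v_0/2)^s+Kt^{-(s-1)/3}}{(2v_0/3)^s}.$$

Let $t\to\infty$ and then $s\to\infty$.

(b) Start from a large deterministic time and stop as in (a). By (19), the conditional mean increments of $t_i^{(s-2)/3}Y_i$ are at most $Kt_i^{-4/3}$. The stopped process is therefore almost surely bounded. Since $s$ is arbitrary, $V_i=O(i^{-1/3+\varepsilon})$ on the stated event.

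For the lower bound, note that $F\ge\beta$ forces $B\ge\beta^3/(8d_k)$. This follows by restricting both integrals to $|u|\le1-\beta/(4d_k)$ and applying Cauchy–Schwarz. So (12) with $Z=V$ gives

$$\mathbb E_i(V^+-V)\ge-KVt_i^{-2/3}+\frac{1-b_i}{Kt_i}-Kt_i^{-4/3}.$$

The conditional variances are $O(V/t_i+t_i^{-5/3})$. They are summable on the stated event, so the martingale part of $V$ converges there. By (8),

$$\sum_{i<n}\frac{1-b_i}{t_i}\ge\tfrac12\ln n\quad\text{for all large }n.\tag{20}$$

Since $V$ is bounded, $\sum_{i<n}V_it_i^{-2/3}$ grows at least logarithmically. This rules out $V_i=o(i^{-1/3})$.

(c) Let $Z=m(\theta^\star)+m(\theta)$. On $\{V\ge v_0/2\}$, the quantities $\|\nabla m\|^2$ and $Z$ are comparable, and we choose $\alpha,C_1$ above to cover this region as well. At large admissible times in this region, (12) gives

$$\mathbb E_iZ^+\ge Z\big(1+\xi_i(2\alpha-C_1b_i)\big)+\frac{1-b_i}{Kt_i}-Kt_i^{-4/3}.$$

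By (18), it follows that

$$\mathbb E_i[\Gamma_{i+1}Z_{i+1}]\ge\Gamma_iZ_i+\frac{1-b_i}{Kt_i}-Kt_i^{-4/3}.$$

Start from a large deterministic time $j$, and stop at the first time that is inadmissible or has $V<v_0/2$. The stopped process $\Gamma Z$ is bounded, so the sum of $(1-b_i)/t_i$ up to the stopping time has finite expectation. By (20), that time is almost surely finite.

By (a), the probability that all times from $j$ on are admissible, while $V>v_0$ infinitely often, tends to zero as $j\to\infty$. These events increase with $j$, so they are all null. Part (b) now applies. ■

### C. Proofs of the theorems

We choose $\beta$, $v_0$, and $r$ first, then $\nu_0$. The level $L$ is chosen last and may depend on $(\mu,\eta,c)$. Call a time *regular* if $b_i=0$, all $R_k\ge L$, and all $V_k\le v_0$.

*Proof of Theorem 1(a).* Let $k$ attain the maximum defining $\lambda^\star$. Then

$$\tau_k(\theta_k^\star)\bar B_k(\Theta^\star)-2\bar A_k/\lambda\le-2\delta\bar A_k/\lambda.$$

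By Lemmas 2 and 3, the drift of $R_k^3$ is at most $-\alpha\kappa^2/\lambda=-\alpha\kappa c^{p-2}$ at regular times. It is at most $C\kappa$ at all times, since $\kappa\le\lambda^\star$. Because $R_k^3\ge0$ and $\mathcal M_n=o(n)$, the irregular times almost surely have lower density at least $\alpha c^{p-2}/(C+\alpha)$.

By (8), the times with $b_i=1$ have upper density at most $C_r\mu\le C_r\nu c^{p-2}$. For small $\nu$, the irregular times with $b_i=0$ therefore have lower density at least a positive deterministic constant. At each of them, Lemma 4(a) gives

$$\sum_{\ell\in\mathcal U}(V_\ell+\mathbb E_iV_\ell^+)\ge\min\{v_0,\varepsilon_L\}.$$

The strong law for bounded martingale differences completes the proof. ■

*Proof of Theorem 1(b).* Now $\tau_k\bar B_k-2\bar A_k/\lambda\ge\frac\delta{1+\delta}\tau_k\bar B_k$ at $\Theta^\star$, for every $k\in\mathcal U$. Also $0\le A,B\le C$ always, and $1/\lambda\le1/\lambda^\star$. By Lemmas 2 and 3, there is $\beta\in(0,1/4)$ such that

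$$\kappa^2(4\beta-Cc^{2-p}b_i)\le\mathbb E_i[(R_k^+)^3-R_k^3]\le\frac{\kappa^2}{2\beta}\tag{21}$$

whenever all $R_\ell\ge L$ and all $V_\ell\le v_0$. By Assumption 2, we may also arrange that $F_k\ge\beta$ at regular times. Take $\nu$ so small that $CC_r\nu\le\beta/2$.

Start with bounded labeled weights, $V_{k,0}\le v_0/2$, and $R_{k,0}^3\in[3\beta\kappa^2n_0,4\beta\kappa^2n_0]$. By Lemma 1 and (10), the event

$$\sup_nD_n\le\varepsilon_0,\qquad|\mathcal M_{k,n}|\le\beta\kappa^2t_n\ \text{ for all }k,n$$

has probability tending to one as $n_0\to\infty$. On this event, (8) gives $Cc^{2-p}\sum_{i<n}b_i\le\beta t_n$ for all $n$, once $n_0$ is large. Summing (21), we obtain by induction

$$L^3\le\beta\kappa^2t_n\le R_{k,n}^3\le\kappa^2t_n/\beta$$

until some $V_k$ exceeds $v_0$. All earlier times are thus admissible for every agent. By Lemma 5(a), the probability that some $V_k$ ever exceeds $v_0$ tends to zero. By Lemma 5(b), all label-free agents learn exactly with probability tending to one.

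From an arbitrary initialization, Lemma 4(c) reaches such a starting state with positive probability. The bound it gives on the labeled weights does not depend on $n_0$. The Markov property completes the proof. ■

*Proof of Theorem 2.* By the definition of $\bar\lambda$, inequality (21) now holds for all directions, provided all $R_\ell\ge L$.

(a) Start with labeled weights as in Lemma 4(b) and all $R_k\ge L_1$, and take $n_0=1$. By Lemma 1, there is a constant independent of $L_1$ that bounds $\sup_nD_n$ with probability at least $3/4$. Apply (10) with $\varepsilon=\min\{1/4,\beta\kappa^2\}$. For $L_1$ large, with probability at least $1/2$, induction using (8) and (21) gives, for all $k$ and $n$,

$$R_{k,n}^3\ge\tfrac34R_{k,0}^3+2\beta\kappa^2n-K(1+n)^{2/3}\ge L^3+\beta\kappa^2n.$$

By Lemma 4(b), the probability that all norms diverge is therefore bounded below from every state with $b_i=0$. Such states recur infinitely often, by (8). Lévy's zero–one law shows that all norms diverge almost surely. Then (8), (21), and $\mathcal M_n=o(n)$ show that the first condition in (17) holds at all large times. The second does too, since $D_n\to0$.

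To obtain the third condition, start with $\mathcal T=\mathcal U$ and suppose that the agents in $\mathcal U\setminus\mathcal T$ learn exactly almost surely. If $\mathcal T$ is nonempty and not cohesive, then, as there are no ties, some $k\in\mathcal T$ satisfies

$$\liminf_{i\to\infty}\sum_\ell a_{k\ell}\,\mathbb E[\gamma_k\gamma_\ell]\,m_\ell(\theta_{\ell,i})\ge\sum_{\ell\notin\mathcal T}I_{k\ell}-\sum_{\ell\in\mathcal T}I_{k\ell}>0.$$

The sum on the left is the mean vote at the current directions. Only finitely many gaps can occur on the right, so we may choose $\beta$ and the tolerance in Lemma 3 below a third of the smallest one. All large times are then admissible for $k$, and $k$ learns exactly by Lemma 5(c).

Remove $k$ from $\mathcal T$ and repeat. The final set is empty or cohesive, so it lies in $\mathcal C$.

(b) Repeat the proof of Theorem 1(b) around the directions $\sigma_k\theta_k^\star$. The mean vote there is $\sum_\ell I_{k\ell}\sigma_\ell$, which has sign $\sigma_k$. Inequalities (11) and (12), and hence Lemma 5, remain valid when $(m_k,\theta_k^\star,F_k)$ is multiplied by $\sigma_k$. This gives the stated limit with positive probability.

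Since $I_{k\ell}\ge0$, a union of cohesive sets is cohesive. Hence the pattern equal to $-1$ exactly on $\mathcal C$ satisfies the sign condition on $\mathcal C$. If it failed at some $k\in\mathcal U\setminus\mathcal C$, then $\mathcal C\cup\{k\}$ would be cohesive, contrary to the definition of $\mathcal C$. ■

## IV. Illustrative examples

The examples use Gaussian features, unit edge weights, and a label common to all agents.

### A. One labeled and one label-free agent

Let $\mathcal S=\{1\}$, $\mathcal U=\{2\}$, and $\Sigma_2=I_M$. Then $v_2^2=1$, and

$$\tau_2(\theta)=M-1+\|\bar x_2\|^2-(\bar x_2^\top\theta)^2$$

is smallest at $\theta_2^\star$. Thus $\bar\lambda=\lambda^\star$, and there is no cohesive set. As $\nu\to0$, the probability of exact learning jumps from zero to one at

$$\mu\eta c^2=\frac5{4(M-1)}\quad\text{(Laplacian)},\qquad \mu\eta c^3=\frac{\pi^2\,\omega_1(\theta_1^\star)}{2(M-1)\|w_1^o\|}\quad\text{(Lasso)}.$$

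With $\eta$ and $c$ fixed, lowering $\mu$ across the threshold strictly increases the long-run error of agent 2.

### B. Withholding labels can help

Stein's identity shows that $w_k^o$ is proportional to $(\rho I+a\Sigma_k)^{-1}\bar x_k$ for some $a>0$. Unless $\bar x_k$ is an eigenvector of $\Sigma_k$, this differs from the optimal direction $\Sigma_k^{-1}\bar x_k$. By (8), such an agent has a positive long-run excess error when it uses its labels and $\nu$ is small. If it discards them and then belongs to no cohesive set, its excess error tends to zero almost surely in the regime of Theorem 2.

### C. Networks of degree three

Consider a connected 3-regular graph on $N$ agents with identical isotropic features. All edges have the same influence, so a set is cohesive exactly when each member has at least two neighbors in it.

In the regime of Theorem 2, one labeled agent suffices for all the others to learn exactly with positive probability. They do so almost surely if and only if every cycle contains a labeled agent. In that case $\mathcal U$ spans a forest, so $3N/2-3|\mathcal S|\le N-|\mathcal S|-1$. More than a quarter of the agents must therefore be labeled.

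## V. Conclusion

Label-free agents in the strategy of [4] can learn exactly with a constant step-size, because gradient noise inflates their weights and thereby damps the fluctuations of their directions. We found the threshold for this effect under both regularizers and the exponent of convergence. For Gaussian features above $\bar\lambda$, we identified the agents that succeed almost surely.

The results are asymptotic and assume conditionally independent features. The threshold is sharp as $\nu\to0$ on a fixed network, and no bound is given on the time needed to escape. Whether the agents in $\mathcal C$ always converge to one of the patterns in Theorem 2(b) remains open.
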